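# Thompson Sampling for the Piecewise-stationary Multi-Armed Bandit Problem: The Worst-Case Regret of Change-Point Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-point Thompson Sampling (CTS) tracks a changing bandit environment by Bayesian updating alone, with no alarms, restarts or forced exploration. Its regret on a fixed piecewise-stationary environment has been an open problem. We determine its worst-case regret, up to logarithmic factors, for the per-arm version of CTS and for a family of priors that contains it. Consider $K$ arms, $T$ slots and $S$ stationary segments. The usual prior, which redraws a mean uniformly at each change, achieves square-root regret when the gaps are constant. In the worst case, however, its regret for fixed $K$ is $\tilde\Theta(S^{1/3}T^{2/3})$ at the true change rate and $\tilde\Theta(S^{2/5}T^{3/5})$ at the best hazard rate. We then show that a scale-free prior on the size of a change removes this loss. The resulting policy has regret $\tilde O(\sqrt{KST})$ in every piecewise-stationary environment, which is minimax optimal up to logarithmic factors.

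## 1 Introduction

In the multi-armed bandit problem, a decision maker repeatedly plays one of $K$ arms and observes only the reward of that arm. The oldest policy for this problem draws a mean for each arm from its posterior and plays the arm with the largest draw (Thompson 1933). In stationary environments, Thompson Sampling with a uniform prior is nearly optimal on every instance, whether or not the instance was drawn from that prior (Agrawal and Goyal 2012; 2013).

We ask whether this remains true when the means change abruptly at unknown times. With $S$ stationary segments in $T\ge KS$ slots, every policy has worst-case regret $\Omega(\sqrt{KST})$ (see, e.g., Zhou et al. 2020). Following Liu, Lee, and Shroff (2018), we divide the existing policies into two groups.

*Passively adaptive policies* forget at a preset rate. They include Discounted UCB and Sliding-Window UCB (Garivier and Moulines 2008), and Exp3.S (Auer et al. 2002), which attains $\tilde O(\sqrt{KST})$. Thompson Sampling also has discounted versions (Raj and Kalyani 2017; Qi, Wang, and Zhu 2023) and sliding-window versions (Trovò et al. 2020; Fiandri, Metelli, and Trovò 2024). Their square-root guarantees contain inverse powers of the smallest gap, so they are not minimax bounds.

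*Actively adaptive policies* let the data decide what to forget. Liu, Lee, and Shroff (2018) attach a CUSUM detector to each arm and feed the detectors by forced exploration. They obtain square-root regret when the changes are large and well separated. Later work improved the detectors (Cao et al. 2019; Besson et al. 2022; Huang et al. 2025) or combined one with Thompson Sampling (Ghatak 2020). AdSwitch (Auer, Gajane, and Ortner 2019) attains $\tilde O(\sqrt{KST})$ without such assumptions and without knowing $S$, by scheduling exploration at every scale.

CTS (Mellor and Shapiro 2013) is the Bayesian member of the second group. It places the changes in the prior and samples from the resulting posterior. Liu, Lee, and Shroff (2018) cite its experiments as the evidence in favor of active adaptation, and list its analysis as open. Min and Russo (2023) bound the regret of Thompson Sampling by $\tilde O(\sqrt{KST})$ on average over the policy's own prior. We know of no earlier upper bound for CTS on a fixed environment, and of no lower bound specific to it.

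This paper makes three contributions.

1. We bound the regret of per-arm CTS on every piecewise-stationary environment. For constant gaps it matches the rate of CUSUM-UCB up to logarithms, with no assumption on the size or spacing of the changes.
2. We find its worst-case regret at every hazard rate, up to logarithms. No hazard rate makes it minimax optimal, and the best exponent of $T$ is $3/5$.
3. We introduce Scale-Free CTS, which differs only in its prior, and prove that its regret is $\tilde O(\sqrt{KST})$. As far as we know, this is the first such guarantee for Thompson Sampling with a fixed prior.

Section 2 states the problem. Sections 3 and 4 describe the policies, and Section 5 gives the results. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Basic Setting

There are $K\ge2$ arms and $T\ge K$ slots. At slot $t$ the policy plays arm $I_t$ and receives an independent Bernoulli reward $X_t$ with mean $\mu_t(I_t)$. Other rewards in $[0,1]$ reduce to this case by randomized rounding (Agrawal and Goyal 2012). The *gap* of arm $i$ at slot $t$ is $\max_j\mu_t(j)-\mu_t(i)$, and $\Delta$ is the smallest positive gap over all arms and slots. The regret is

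$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_j\mu_t(j)-\mu_t(I_t)\Big).$$

We write $x\lesssim y$ or $x=\tilde O(y)$ when $x\le C(\log T)^Cy$ for an absolute constant $C$. In statements for fixed $K$, the leading constant may depend on $K$. We assume that $T$ exceeds an absolute constant.

### 2.2 Piecewise-stationary Environment

The means are fixed in advance and unknown. The horizon splits into at most $S$ *segments*, on each of which all means are constant. Thus there are at most $\gamma_T=S-1$ breakpoints. A breakpoint may move any set of arms by any amounts, and segments may have any length.

## 3 Posterior-Sampling based Framework

The policy models the mean of each arm as an independent Markov chain on $[0,1]$ that starts from the uniform law. In each slot the chain jumps with probability $\beta$, the *hazard rate*. A jump from $\theta$ has density $k(\theta,\cdot)$. This model only defines the policy, and the environment need not follow it.

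Let $f_{t,i}$ be the posterior density of arm $i$ before slot $t$, and let $L_\theta(x)=\theta^x(1-\theta)^{1-x}$. The posterior is updated by an observation step and a prediction step:

$$f_{t,i}^+(\theta)\propto\begin{cases}f_{t,i}(\theta)L_\theta(X_t),&i=I_t,\\ f_{t,i}(\theta),&i\ne I_t,\end{cases}\tag{1}$$

$$f_{t+1,i}(\theta')=(1-\beta)f^+_{t,i}(\theta')+\beta\int_0^1 f^+_{t,i}(\theta)k(\theta,\theta')\,d\theta.\tag{2}$$

The analysis faces two difficulties.

*(1) No restarts.* The posterior mixes over all segmentations of the past, and it can be badly wrong when a segment begins. We handle this with potential functions that work from any history.

*(2) No forced exploration.* An underestimated arm is played only as often as its posterior allows, so the prior must supply all the exploration.

The following heuristic, which the proofs do not use, shows what the prior must do. Let $q(\delta)$ be the probability that a jump has size of order $\delta$. Take an arm with gap $\delta$, and let $p$ be the posterior probability that it has become better than the leader by about $\delta$. The prediction step adds about $\beta q(\delta)$ to $p$ in each slot. The arm is played with probability about $p$, and each play removes a fraction $\delta^2$ of this mass. Hence $p\approx\sqrt{\beta q(\delta)}/\delta$.

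Exploration then costs $\sqrt{\beta q(\delta)}$ per slot, and a true change of size $\delta$ costs $1/\sqrt{\beta q(\delta)}$. One hazard rate can balance these costs at all scales only if $q$ is nearly constant.

## 4 Application of the Framework

### 4.1 CTS policy

For a shape parameter $a\in[0,1]$, define

$$k(\theta,\theta')=\frac{(|\theta-\theta'|+1/T)^{a-1}}{Z(\theta)},\qquad\theta,\theta'\in[0,1],\tag{3}$$

where $Z(\theta)$ makes $k(\theta,\cdot)$ a probability density. Up to logarithms, $q(\delta)=\delta^a$.

> **Algorithm 1: CTS$(\beta,a)$**
>
> Set $f_{1,i}\equiv1$ for each arm $i$. For $t=1,\dots,T$:
> 1. Draw $\theta_t(i)\sim f_{t,i}$ independently for each arm.
> 2. Play $I_t=\arg\max_i\theta_t(i)$ and observe $X_t$.
> 3. Update every arm by (1) and (2).

### 4.2 PA-CTS policy

For $a=1$, a jump redraws the mean uniformly. The posterior is then the mixture of Beta laws computed by Bayesian online change-point detection (Adams and MacKay 2007). Algorithm 1 becomes the Per-Arm CTS (PA-CTS) of Mellor and Shapiro (2013), with exact inference.

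### 4.3 SF-CTS policy

For $a=0$, all dyadic ranges of jump sizes above $1/T$ receive comparable prior mass. We call this policy Scale-Free CTS (SF-CTS). The heuristic gives it an exploration rate proportional to $1/\delta$, which is the dependence that AdSwitch enforces by a schedule.

## 5 Performance Analysis

We first bound the number of mistakes within one segment, and then sum over segments. Finally, we sharpen the resulting bound and match it from below.

Let $J$ be an interval of $n$ slots on which the means are constant. Call a number $\rho\in[1/n,1]$ *admissible* for $J$ if

$$\mathbb E\sum_{t\in J}\int_0^1|\theta-\mu_t(i)|\,f_{t,i}(\theta)\,d\theta\le n\rho\quad\text{for every arm }i.\tag{4}$$

The value $\rho=1$ is always admissible. Given an admissible $\rho$, put $B=1+n\beta\rho^a$.

**Proposition 1** *(One segment).* Let $\beta\in[T^{-2},1/2]$ and $\delta\in[1/T,1]$. Whatever the means before $J$, the expected number of slots of $J$ in which CTS$(\beta,a)$ plays an arm with gap at least $2\delta$ is

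$$\tilde O\left(\frac{KB}{\delta^2}+\frac{Kn\sqrt{\beta\delta^a}}{\delta}+\frac{B}{\delta\sqrt{\beta\delta^a}}\right).\tag{5}$$

The three terms correspond to learning, steady exploration and detection delay.

**Theorem 1** *(CTS).* Let $a\in[0,1]$, $\beta\in[T^{-2},1/2]$ and $\epsilon\in[1/T,1]$. In every environment with at most $S$ segments, CTS$(\beta,a)$ satisfies

$$R(T)\le2\epsilon T\,\mathbb 1_{\{\Delta<2\epsilon\}}+\tilde O\left(KT\sqrt\beta+(S+\beta T)\Big(\frac K\epsilon+\frac1{\sqrt{\beta\epsilon^a}}\Big)\right).$$

**Corollary 1** *(PA-CTS).* With $\beta=S/(KT)$, PA-CTS has regret $\tilde O\big(KS/\Delta+\sqrt{KST/\Delta}\big)$.

**Corollary 2** *(SF-CTS).* With $\beta=S/(KT)$, SF-CTS has regret $\tilde O(\sqrt{KST})$ in every environment with at most $S$ segments.

**Remark 1.** Like CUSUM-UCB, these policies are tuned with $T$ and a bound on the number of breakpoints. They need no minimal change size, no minimal segment length and no detection threshold.

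The term $\beta T$ in Theorem 1 charges for every change that the prior expects. This is wasteful when $\beta\gg S/T$, because most of these imagined changes are refuted quickly. The next result reduces the charge.

**Proposition 2** *(Concentration).* Let $\beta\in[T^{-2},1/2]$. If all means on $J$ are at most $0.9$, then some admissible $\rho$ gives $B\lesssim1+Kn\beta^{1+a/4}$.

**Theorem 2** *(Worst-case regret).* Fix $K$. Let $a\in[0,1]$, $\beta\in(0,1/2]$ and $2\le S\le T$. Over environments with at most $S$ segments and means in $[0,0.9]$, CTS$(\beta,a)$ satisfies

$$\sup R(T)=\tilde\Theta\left(T\min\left\{1,\ \sqrt\beta+\Big(\frac{S}{T\sqrt\beta}\Big)^{2/(2+a)}\right\}\right).\tag{6}$$

The lower bound holds already for means in $[0.4,0.6]$.

Balancing the two terms in (6) gives the following.

**Corollary 3.** In the setting of Theorem 2, let $S\le T/4$. Minimized over $\beta$, the worst-case regret is

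$$\tilde\Theta\big(S^{2/(4+a)}\,T^{(2+a)/(4+a)}\big),$$

and this order is attained at $\beta=(S/T)^{4/(4+a)}$. For PA-CTS it equals $\tilde\Theta(S^{2/5}T^{3/5})$, while the true rate $\beta=S/T$ gives $\tilde\Theta(S^{1/3}T^{2/3})$.

**Remark 2.** The scale-free prior is thus the only member of the family (3) that attains the minimax exponent. For the uniform prior, the best hazard rate is polynomially larger than the true rate of change.

Table 1 compares the guarantees.

| Policy | Constant gaps | Worst case |
|---|---|---|
| CUSUM-UCB (large, separated changes) | $\tilde O(\sqrt{ST})$ | not covered |
| Exp3.S, AdSwitch | $\tilde O(\sqrt{ST})$ | $\tilde\Theta(\sqrt{ST})$ |
| PA-CTS, true hazard rate | $\tilde O(\sqrt{ST})$ | $\tilde\Theta(S^{1/3}T^{2/3})$ |
| PA-CTS, best hazard rate for each column | $\tilde O(\sqrt{ST})$ | $\tilde\Theta(S^{2/5}T^{3/5})$ |
| SF-CTS | $\tilde O(\sqrt{ST})$ | $\tilde\Theta(\sqrt{ST})$ |

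*Table 1: Regret for fixed $K$. The last three rows are proved here.*

**Remark 3.** The proofs build on three known ideas. Lemma 2 is a weighted form of the log-loss argument for Bayesian mixtures and fixed share (Herbster and Warmuth 1998). The lower bound on the probability of playing the best arm comes from Agrawal and Goyal (2013). Hiding a change in a rarely explored window is due to Garivier and Moulines (2008).

## 6 Conclusion

Posterior sampling needs neither a separate detector nor forced exploration to be nearly minimax optimal under abrupt changes. It does need a prior that anticipates small changes as often as large ones. The uniform prior lacks this property, and it loses a polynomial factor at every hazard rate.

Our results concern exact posteriors and the per-arm model, and we have not optimized the logarithmic factors. We do not treat the global variant of CTS or the variants that learn the hazard rate.

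## Appendix A: Lemma List

Let $\beta\in[T^{-2},1/2]$ and $\ell=\log(T+1)$. Fix an interval $J$ of $n$ slots with constant means, and an arm $i$ with mean $\mu$ on $J$. We drop the index $i$ from the densities. Let $\mathcal F_t$ be the history before slot $t$, and let $u_t=\mathbb P(I_t=i\mid\mathcal F_t)$. We write $\mathrm{kl}$ for the Bernoulli divergence, and use Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$.

For a weight $w\ge0$ on $[0,1]$ with positive integral, put

$$f[w]=\int wf,\qquad m_t[w]=\frac{\int\theta\, w(\theta)f_t(\theta)\,d\theta}{f_t[w]},\qquad Qw(\theta)=\int k(\theta,\theta')w(\theta')\,d\theta'.$$

Sets are identified with their indicators. The two update steps are measured by

$$\xi_t(w)=\mathbb 1_{\{I_t=i\}}\log\frac{L_{m_t[w]}(X_t)}{L_\mu(X_t)},\qquad\lambda_t(w)=\log\frac{f_{t+1}[w]}{(1-\beta)f_t^+[w]}.$$

Since $L_\theta(x)$ is affine in $\theta$, for $t\in J$ we have

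$$\log\frac{f_t^+[w]}{f_t^+(\mu)}-\log\frac{f_t[w]}{f_t(\mu)}=\xi_t(w),\tag{7}$$

$$\mathbb E[\xi_t(w)\mid\mathcal F_t]=-u_t\,\mathrm{kl}(\mu,m_t[w]),\qquad\mathbb E[e^{\xi_t(w)}\mid\mathcal F_t]\le1.\tag{8}$$

By (2), $f_{t+1}[w]=(1-\beta)f_t^+[w]+\beta f_t^+[Qw]$. Hence

$$0\le\lambda_t(w)\le2\beta\,f_t^+[Qw]/f_t^+[w].\tag{9}$$

**Lemma 1** *(Kernel and density bounds).*

(a) $1/2\le Z(\theta)\le4\ell$, and so $k\ge1/(8\ell)$.

(b) $\beta/(8\ell)\le f_t(\theta)\le(T+1)^2$ for all $\theta$ and $t\le T+1$.

(c) For $r\in[1/T,1]$, the weight $w^r(\theta)=\big(r/(r+|\theta-\mu|)\big)^a$ satisfies $Qw^r\le4\ell r^a$.

*Proof.* Put $x=|\theta'-\theta|+1/T$ and $y=|\theta'-\mu|+1/T$. Both $1/x$ and $1/y$ have integral at most $2\ell$ over $\theta'\in[0,1]$. Part (a) follows from $1/2\le x^{a-1}\le2/x$. Part (c) follows from

$$k(\theta,\theta')w^r(\theta')\le2r^ax^{a-1}y^{-a}\le2r^a\big((1-a)/x+a/y\big).$$

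The lower bound in (b) follows from (2) and (a). For the upper bound, induction shows that $f_t$ is a mixture of densities proportional to $\kappa(\theta)\theta^j(1-\theta)^{s-j}$. Here $s\le T$, and $\kappa$ is either $1$ or some $k(\theta_0,\cdot)$. We have $\max\kappa/\min\kappa\le T+1$, and the Beta density $(s+1)\binom sj\theta^j(1-\theta)^{s-j}$ is at most $T+1$. ∎

**Lemma 2** *(Weighted potential).* If $T^{-2}\le w\le T^2$, then

$$\mathbb E\sum_{t\in J}u_t\,\mathrm{kl}(\mu,m_t[w])\le O(\ell)+\mathbb E\sum_{t\in J}\lambda_t(w).$$

*Proof.* Let $\Phi_t=\log(f_t[w]/f_t(\mu))$. By (7) and $f_{t+1}(\mu)\ge(1-\beta)f_t^+(\mu)$,

$$\Phi_{t+1}-\Phi_t\le\xi_t(w)+\lambda_t(w).$$

By Lemma 1(b), $\Phi$ starts below $O(\ell)$ and ends above $-O(\ell)$. Sum over $J$ and apply (8). ∎

Now fix an admissible $\rho$ and put $w_0=w^\rho\le1$. Let $d_t=\int|\theta-\mu|f_t$, and define $d_t^+$ likewise from $f_t^+$. Since $w_0\ge\rho/(\rho+|\theta-\mu|)$, Jensen's inequality gives $1/f_t[w_0]\le1+d_t/\rho$ and $1/f^+_t[w_0]\le1+d^+_t/\rho$. Also $d_t^+\le2d_{t+1}$ by (2). With (4) and $\rho\ge1/n$, this yields

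$$\mathbb E\sum_{t\in J}\Big(\frac1{f_t[w_0]}+\frac1{f_t^+[w_0]}\Big)\le7n.\tag{10}$$

A *shell* of radius $\eta\in[1/T,1]$ is a subset of $[0,1]$ of the form $\{\eta\le\theta-\mu<2\eta\}$ (an upper shell) or $\{\eta\le\mu-\theta<2\eta\}$ (a lower shell). A shell $A$ has $\mathbb 1_A\le3w^\eta$, so Lemma 1(c) gives

$$Q\mathbb 1_A\le12\ell\eta^a.\tag{11}$$

Given a shell $A$ and a level $p\in[1/T,1]$, let $x_t=f_t[A]/f_t[w_0]\ge f_t[A]$. An *episode* begins at a slot of $J$ with $x_t\ge2p$ that is not already in an episode. It lasts as long as $t\in J$ and $x_t\ge p$. Whether slot $t$ lies in an episode is determined by $\mathcal F_t$.

**Lemma 3** *(Mass in a shell).* Let $\Lambda=B+n\beta\eta^a/p$. Then:

(a) $\mathbb E\sum_{t\in J}u_t\mathbb 1_{\{x_t\ge p\}}\lesssim\Lambda/\eta^2$;

(b) the expected number of episodes is $\lesssim\Lambda$;

(c) $\mathbb E\sum_{t\in J}\min\{u_t,f_t[A]\}\lesssim B/\eta^2+n\sqrt{\beta\eta^a}/\eta$.

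*Proof.* Let $w_1=w_0+\mathbb 1_A/p$. By (9), (10), (11), Lemma 1(c) and Lemma 2, both $w=w_0$ and $w=w_1$ satisfy

$$\mathbb E\sum_{t\in J}\lambda_t(w)\lesssim\Lambda,\qquad\mathbb E\sum_{t\in J}u_t\,\mathrm{kl}(\mu,m_t[w])\lesssim\Lambda.\tag{12}$$

(a) If $x_t\ge p$, then $m_t[w_1]=(1-s)m_t[w_0]+s\,m_t[A]$ with $s=x_t/(x_t+p)\ge1/2$. Since $|m_t[A]-\mu|\ge\eta$, at least one of $m_t[w_0]$ and $m_t[w_1]$ is at distance $\eta/4$ or more from $\mu$. The two divergences therefore sum to at least $\eta^2/8$, and (12) gives the claim.

(b) Let $\sigma_j$ be the first slot after episode $j$, and let $\tau_j$ be the first slot of episode $j+1$. Set either to $1+\max J$ if it does not exist. These are stopping times. The process $Y_t=\log(f_t[w_1]/f_t[w_0])=\log(1+x_t/p)$ satisfies

$$Y_{t+1}-Y_t\le\xi_t(w_1)-\xi_t(w_0)+\lambda_t(w_1).$$

Put $\Xi_j(w)=\sum_{\sigma_j\le t<\tau_j}\xi_t(w)$. If episode $j+1$ exists, then $Y_{\tau_j}-Y_{\sigma_j}\ge\log(3/2)$. So one of $|\Xi_j(w_0)|$, $|\Xi_j(w_1)|$ and $\sum_{\sigma_j\le t<\tau_j}\lambda_t(w_1)$ is at least $0.1$.

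The function $e^z-1-z$ is nonnegative, and it is at least $1/250$ when $|z|\ge0.1$. By (8), $\mathbb Ee^{\Xi_j(w)}\le1$. Therefore

$$\mathbb P(|\Xi_j(w)|\ge0.1)\le250\,\mathbb E[-\Xi_j(w)]=250\,\mathbb E\sum_{\sigma_j\le t<\tau_j}u_t\,\mathrm{kl}(\mu,m_t[w]).$$

Markov's inequality handles the third quantity. The intervals $[\sigma_j,\tau_j)$ are disjoint, so summing over $j$ and using (12) proves (b).

(c) Take $p=\max\{1/T,\sqrt{\beta\eta^a}/\eta\}$. If $p>1$, the claimed bound exceeds $n$. Otherwise, use $\min\{u_t,f_t[A]\}\le p+u_t\mathbb 1_{\{x_t\ge p\}}$ and apply (a). ∎

From now on, episodes are taken at the level $p=1/(4H)$, where $H=1+\log_2T$. For $\delta\in[1/T,1]$, let

$$y_t=\mathbb P\Big(\max_{j\ne i}\theta_t(j)\le\mu-\delta\ \Big|\ \mathcal F_t\Big).$$

The draws are conditionally independent, so

$$u_t\ge y_t\,f_t\big[(\mu-\delta,1]\big].\tag{13}$$

**Lemma 4** *(Recovery).* Every lower shell $A$ of radius $\eta\ge\delta$ satisfies

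$$\mathbb E\sum_{t\in J}y_t\mathbb 1_{\{f_t[A]\ge2p\}}\lesssim\frac{B+n\beta\eta^a}{\sqrt{\beta\delta\eta^{1+a}}}.$$

*Proof.* The right side is at least $n\sqrt\beta$, so we may assume $\beta\le p$. We may also assume that $A$ has length $|A|\ge2p/(T+1)^2$, since otherwise the left side vanishes by Lemma 1(b). In particular $\mu\ge\delta$.

Let $V=[\mu-\delta/2,\mu]$. For $G\in\{A,V\}$, both $f_t[G]$ and $f_t^+[G]$ are at least $\beta|G|^2/(16\ell)$. So the potential $\Psi(f)=\log(f[A]/f[V])$ stays within $\pm O(\ell)$, and $\lambda_t(G)=O(\ell)$.

*Observation steps.* The step at slot $t$ changes $\Psi$ by $\xi_t(A)-\xi_t(V)$. Since $m_t[A]\le\mu-\eta$ and $\mu-\eta/2\le m_t[V]\le\mu$, the conditional mean of this change is

$$-u_t\int_{m_t[A]}^{m_t[V]}\frac{\mu-s}{s(1-s)}\,ds\le-4u_t\int_{\mu-\eta}^{\mu-\eta/2}(\mu-s)\,ds\le-\eta^2u_t.$$

*Prediction steps.* The step into slot $t$ changes $\Psi$ by $\lambda_{t-1}(A)-\lambda_{t-1}(V)$. Let $z_t(G)=\beta f_{t-1}^+[Q\mathbb 1_G]/f_t[G]$, so that $\lambda_{t-1}(G)=-\log(1-z_t(G))$. Then

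$$z_t(G)\le\lambda_{t-1}(G)\lesssim z_t(G),$$

where we use $\lambda_{t-1}(G)=O(\ell)$ in the case $z_t(G)>1/2$. Within an episode, (11) gives $z_t(A)\le12\ell\beta\eta^a/(pf_t[w_0])$. By (10), the terms $\lambda_{t-1}(A)$ inside episodes therefore have expected sum $\lesssim n\beta\eta^a$.

*Summation.* For each episode, telescope $\Psi$ from $f_t$ at its first slot to $f_t^+$ at its last slot. Let $\mathcal E'$ be the set of episode slots that are not first in their episode. Taking expectations and using Lemma 3(b), we obtain

$$\mathbb E\sum_{t\in\mathcal E'}\big(\eta^2u_t+z_t(V)\big)\lesssim B+n\beta\eta^a.\tag{14}$$

Suppose that $t\in\mathcal E'$ and $f_t[A]\ge2p$. Then $f_{t-1}^+[A]\ge2p-\beta\ge p$. On $A\times V$ we have $k\ge(3\eta)^{a-1}/(4\ell)$, so $z_t(V)\gtrsim\beta\delta\eta^{a-1}/f_t[V]$. By (13), $u_t\ge y_tf_t[V]$. The AM–GM inequality and $\sqrt{y_t}\ge y_t$ now give

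$$\eta^2u_t+z_t(V)\gtrsim y_t\sqrt{\beta\delta\eta^{1+a}}.$$

Every slot with $f_t[A]\ge2p$ lies in an episode. Those in $\mathcal E'$ are controlled by (14). The others are first slots, whose expected number is $\lesssim B+n\beta\eta^a$ by Lemma 3(b). ∎

## Appendix B: Proof of Proposition 1

Let $i$ be a best arm on $J$, with mean $\mu$, and define $y_t$ for this arm. For any arm $j$, with mean $\mu(j)$ on $J$, let

$$u_t(j)=\mathbb P(I_t=j\mid\mathcal F_t),\qquad F_j=\{\theta:|\theta-\mu(j)|\ge\delta\}.$$

The set $F_j$ is a union of shells of radii $2^s\delta\le1$, with at most $H$ on each side. The bound in Lemma 3(c) decreases in $\eta$, so

$$\mathbb E\sum_{t\in J}\min\{u_t(j),f_{t,j}[F_j]\}\lesssim\frac B{\delta^2}+\frac{n\sqrt{\beta\delta^a}}\delta.\tag{15}$$

Suppose that the played arm $j$ has gap at least $2\delta$. Then either $\theta_t(j)\ge\mu(j)+\delta$, or every draw is at most $\mu-\delta$. For each $j\ne i$, the first case has conditional probability at most $\min\{u_t(j),f_{t,j}[F_j]\}$.

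The second case has conditional probability at most $y_tr_t$, where $r_t=f_{t,i}\big[[0,\mu-\delta]\big]$. If $r_t\le1/2$, then (13) gives $y_tr_t\le\min\{u_t(i),f_{t,i}[F_i]\}$. If $r_t>1/2$, then some lower shell of arm $i$ has mass at least $1/(2H)=2p$. Hence

$$\mathbb P(\text{gap of }I_t\ge2\delta\mid\mathcal F_t)\le\sum_{j=1}^K\min\{u_t(j),f_{t,j}[F_j]\}+\sum_Ay_t\mathbb 1_{\{f_{t,i}[A]\ge2p\}},\tag{16}$$

where $A$ ranges over the lower shells that make up $F_i$. Since $\eta\ge\delta$ and $a\le1$,

$$\frac B{\sqrt{\beta\delta\eta^{1+a}}}\le\frac B{\delta\sqrt{\beta\delta^a}},\qquad\frac{n\beta\eta^a}{\sqrt{\beta\delta\eta^{1+a}}}\le\frac{n\sqrt{\beta\delta^a}}\delta.\tag{17}$$

Sum (16) over $J$, and apply (15), Lemma 4 and (17). ∎

## Appendix C: Proof of Theorem 1 and Corollaries 1 and 2

Gaps below $2\epsilon$ contribute at most $2\epsilon T\,\mathbb 1_{\{\Delta<2\epsilon\}}$ to the regret. Any other gap lies in $[2\delta,4\delta)$ for one of at most $H$ values $\delta=2^s\epsilon\le1$. Multiply (5) by $4\delta$, and sum over these values and over the segments. Writing $B_J$ for the value of $B$ on segment $J$, we get

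$$R(T)\le2\epsilon T\,\mathbb 1_{\{\Delta<2\epsilon\}}+\tilde O\left(KT\sqrt\beta+\Big(\frac K\epsilon+\frac1{\sqrt{\beta\epsilon^a}}\Big)\sum_JB_J\right).\tag{18}$$

With $\rho=1$ we have $\sum_JB_J\le S+\beta T$, which proves Theorem 1.

The value $\beta=S/(KT)$ lies in $[T^{-2},1/2]$ and satisfies $\beta T\le S$. Corollary 1 follows with $\epsilon=\Delta/2$, and Corollary 2 with $\epsilon=\sqrt{KS/T}$. If either choice falls outside $[1/T,1]$, the corresponding bound exceeds $T$. ∎

## Appendix D: Proof of Proposition 2

Let $g=\lceil26\ell/\sqrt\beta\rceil$. If $n\beta<1$, take $\rho=1$. If $g\beta>1$, then $\beta\gtrsim1$, and $\rho=1$ again suffices. So assume $n\beta\ge1$ and $g\beta\le1$, and fix an arm $i$.

*Step 1: the posterior is accurate when the arm is played.* Let $w=1+\mathbb 1_{\{\theta>\mu\}}$. A direct computation gives

$$d_t=2f_t[w]\,(m_t[w]-\mu)-3(m_t[1]-\mu).$$

By (9), $\lambda_t(1)$ and $\lambda_t(w)$ are at most $4\beta$. Lemma 2 and Pinsker's inequality then give

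$$\mathbb E\sum_{t\in J}\mathbb 1_{\{I_t=i\}}d_t^2\lesssim n\beta.\tag{19}$$

*Step 2: the arm is played regularly.* Call slot $t\in J$ *blocked* if $\mathbb P(\max_j\theta_t(j)\ge0.95\mid\mathcal F_t)>1/2$. When the largest draw is at least $0.95$, it exceeds the mean of the played arm by at least $0.05$. Applying (15) with $\delta=0.05$ and $\rho=1$, we find that the expected number of blocked slots is $\lesssim Kn\sqrt\beta$.

Suppose that arm $i$ has not been played for $g$ slots. By (2) and Lemma 1(a), its density is everywhere at least $(1-(1-\beta)^g)/(8\ell)\ge g\beta/(16\ell)$. In an unblocked slot it is therefore played with conditional probability at least $g\beta/(640\ell)$.

Call $t\in J$ *served* if arm $i$ is played in $[t,t+3g)\cap J$. An unserved slot $t$ falls under one of three cases.

- The interval $[t,t+3g)$ leaves $J$. This holds for at most $3g$ slots.
- The interval contains at least $g$ blocked slots. The number of such $t$ is at most three times the number of blocked slots.
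- After $g$ slots without a play, the arm is passed over in $g$ unblocked slots. For a given $t$, this has probability at most $\exp(-g^2\beta/(640\ell))\le1/T$.

Since $1/\sqrt\beta\le n\sqrt\beta$, it follows that

$$\mathbb E\,\#\{\text{unserved slots}\}\lesssim Kn\sqrt\beta.\tag{20}$$

*Step 3: from plays to all slots.* For a served slot $t$, let $s(t)\ge t$ be the next play of arm $i$. Then $f_{s(t)}\ge(1-\beta)^{3g}f_t$, so $d_t\le d_{s(t)}+3g\beta$. Each play equals $s(t)$ for at most $3g$ slots $t$. By the Cauchy–Schwarz inequality and (19),

$$\mathbb E\sum_{t\text{ served}}d_{s(t)}\lesssim\sqrt{n\cdot3g\cdot n\beta}\lesssim n\beta^{1/4}.$$

Together with (20) and $d_t\le1$, this gives $\mathbb E\sum_{t\in J}d_t\lesssim Kn\beta^{1/4}$ for every arm. As $\beta^{1/4}\ge1/n$, some $\rho\lesssim K\beta^{1/4}$ is admissible. The bound on $B$ follows. ∎

## Appendix E: Proof of Theorem 2

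In this appendix, constants may depend on $K$. Put

$$\epsilon=\max\Big\{\sqrt\beta,\ \big(S/(T\sqrt\beta)\big)^{2/(2+a)}\Big\}.$$

The first entry attains the maximum exactly when $\beta^{1+a/4}\ge S/T$.

### Upper bound

We may assume $\epsilon\le1$, which forces $\beta\ge T^{-2}$. By Proposition 2, $\sum_JB_J\lesssim S+T\beta^{1+a/4}$. Since $\sqrt{\beta\epsilon^a}\le\epsilon$, inequality (18) gives

$$R(T)\lesssim\epsilon T+\frac{S+T\beta^{1+a/4}}{\sqrt{\beta\epsilon^a}}.$$

By the definition of $\epsilon$, we have $S/\sqrt{\beta\epsilon^a}\le\epsilon T$ and $\beta^{1+a/4}/\sqrt{\beta\epsilon^a}\le\sqrt\beta\le\epsilon$. Hence $R(T)\lesssim\epsilon T$.

### Lower bound

**Case 1: $\beta^{1+a/4}\ge S/T$.** Here the policy explores too much. Give arm 1 mean $0.6$ and every other arm mean $0.4$ throughout. Note that $T\beta\ge1$, and consider Step 2 of Appendix D for arm 2 on the whole horizon.

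If $g\beta\le1$ and the bound in (20) is at most $T/2$, then arm 2 is played at least $T/(6g)\gtrsim T\sqrt\beta$ times in expectation. Otherwise $\beta\gtrsim1$, and Lemma 1(b) gives $\mathbb P(\theta_t(2)>\theta_t(1))\ge(\beta/8\ell)^2/2\gtrsim1$ in every slot. Either way, $R(T)\gtrsim T\sqrt\beta$.

**Case 2: $\beta\ge T^{-2}$ and $\beta^{1+a/4}<S/T$.** Here the policy explores too little at small scales. Form $m=\lfloor S/2\rfloor$ consecutive blocks of length $n=\lfloor T/m\rfloor$, so that $n\le3T/S$ and $mn\ge T/2$. Let

$$\delta=\tfrac1{20}\min\big\{1,(\beta n^2)^{-1/(2+a)}\big\}.$$

Then $\delta\gtrsim\min\{1,\epsilon\}$ and $n\sqrt{\beta\delta^a}/\delta\le\delta^{-2}$. Also $\beta n^2\le3n^{6/5}$, so $\delta\ge1/T$.

We choose the means block by block. Suppose the earlier blocks are fixed, and let $J$ be the next one. Under the *baseline* $\mathbb P_0$, arm 1 has mean $1/2$ on $J$ and all other arms have mean $1/2-2\delta$. By Proposition 2 we may take $B\lesssim1$.

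*Step 1: the policy alternates between few long phases.* Consider the lower shells of arm 1 that appear in (16). Call such a shell *near* if $n\beta\eta^a<1$, and *far* otherwise. Let $\mathcal E$ be the union of the episodes of the near shells. Call a play *exceptional* if it is a play of arm 1 inside $\mathcal E$, or a play of another arm outside $\mathcal E$.

For near shells, $\Lambda\lesssim1$. By Lemma 3, the expected number of their episodes is $\lesssim1$, and arm 1 is played $\lesssim\delta^{-2}$ times in $\mathcal E$ in expectation.

Outside $\mathcal E$, only far shells contribute to the last sum in (16). They satisfy $B\lesssim n\beta\eta^a$. By Lemma 4 and the second inequality in (17), their expected contribution is $\lesssim n\sqrt{\beta\delta^a}/\delta\le\delta^{-2}$. By (15), the first sum in (16) also contributes $\lesssim\delta^{-2}$.

So there is a number $1\le D\lesssim1$ such that, in expectation under $\mathbb P_0$, the set $\mathcal E$ consists of at most $D$ episodes and there are at most $D/\delta^2$ exceptional plays.

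*Step 2: choosing a window.* For a window in $J$, let $N$ count the plays of arms other than 1 in it. We claim that some fixed window, of length $h\gtrsim n$, satisfies

$$\mathbb P_0\Big(N\le\frac1{600\delta^2}\ \text{ or }\ N\ge\frac h2\Big)\ge0.9.\tag{21}$$

Let $W=\lceil12100D\rceil$. If $n<W$, any window of length one satisfies (21). Otherwise take $W$ disjoint windows of length $h=\lfloor n/W\rfloor$. We may assume $h>1/(600\delta^2)$, since otherwise (21) is automatic.

Call a window *irregular* if it contains an endpoint of an episode in $\mathcal E$, or more than $1/(1200\delta^2)$ exceptional plays. The expected number of irregular windows is at most $1202D$. So some window is regular with probability at least $0.9$.

A regular window is either disjoint from $\mathcal E$ or contained in it. In the first case $N\le1/(1200\delta^2)$. In the second case $N\ge h-1/(1200\delta^2)\ge h/2$. This proves (21).

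*Step 3: hiding a change.* If $\mathbb P_0(N\ge h/2)\ge0.4$, we keep the baseline on $J$. The regret in the window is then at least $0.4\,\delta h$.

Otherwise, the event $G=\{N\le1/(600\delta^2),\ N<h/2\}$ has $\mathbb P_0(G)\ge1/2$. Raise the mean of arm 2 to $1/2+2\delta$ from the start of the window to the end of the block, and call the new law $\mathbb P_1$.

Generate the rewards of arm 2 in the window as a sequence that is consumed in order. The event $G$ depends on this sequence only through its first $\lfloor1/(600\delta^2)\rfloor$ terms. All other randomness on which $G$ depends has the same law under $\mathbb P_0$ and $\mathbb P_1$. Since $\mathrm{kl}(1/2-2\delta,1/2+2\delta)\le67\delta^2$, Pinsker's inequality gives

$$\mathbb P_1(G)\ge\tfrac12-\sqrt{67/1200}\ge\tfrac14.$$

On $G$, arm 1 is played at least $h/2$ times, and it now has gap $2\delta$. So the regret in the window is at least $\delta h/4$.

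In both cases the block has at most two segments and contributes regret $\gtrsim\delta n$. Later choices of the means do not affect this contribution. Extend the last segment over any remaining slots. The resulting environment has at most $2m\le S$ segments, and

$$R(T)\gtrsim mn\delta\gtrsim T\min\{1,\epsilon\}.$$

**Case 3: $\beta<T^{-2}$.** Repeat Case 2 with the single block $J=\{1,\dots,T\}$, taking $\delta=1/20$ and $\rho=1$. Then $B\le2$ and all shells are near, so neither Lemma 4 nor Proposition 2 is needed.

Lemmas 2 and 3 used $\beta\ge T^{-2}$ only to bound $f_t(\mu)$ from below at the first slot of $J$. Here $f_1\equiv1$, so they remain valid. The same three steps give $R(T)\gtrsim T$. ∎
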